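\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\mmm}{\hat{\mu}_n}
\newcommand{\ppp}{\hat{\pi}_n}
\newcommand{\calP}{{\mathcal P}}
\newcommand{\calK}{{\mathcal K}}
\newcommand{\calM}{{\mathcal M}}
\newcommand{\sR}{{\mathbb R}}
\newcommand{\II}{{\mathbb I}}
\newcommand{\KK}{{\mathbb K}}
\newcommand{\xx}{{\mathbf x}}
\newcommand{\yy}{{\mathbf y}}
\newcommand{\ba}{{\mathbf a}}
\newcommand{\bb}{{\mathbf b}}
\newcommand{\mab}{\mu_{\ba,\bb}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Claim}{Claim}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}

\keywords{large deviations, symmetric interaction, diluted interaction, random regular graph}
\subjclass[2020]{Primary: 60F10 Secondary: 60K35, 05C80}
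\title[Large deviations under diluted interaction]
{Large deviations of empirical measures under diluted interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We determine how far the totally symmetric interaction in Bryc's large deviation
principle can be diluted. On random regular bipartite multigraphs with $n+n$
vertices and degree $d_n\le n$, $d_n\to\infty$, the principle holds simultaneously
for all bounded integrable Borel kernels vanishing at infinity if $d_n=o(\log n)$
or $d_n=n^{1-o(1)}$. For $c\log n\le d_n\le n^{1-c}$ we construct a kernel, depending
on the graphs and smooth outside a finite set, for which no large deviation
principle holds in the scale $nd_n$. Among regular graphs of degree at least
$c\log n$, we characterize those on which the principle holds for all such kernels.
\end{abstract}
\maketitle

\section{Introduction}
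\subsection{}
The large deviation principle of Ben Arous \& Guionnet \cite{BG} for the eigenvalues
of Gaussian matrices has been extended to wide classes of singular pair
interactions, see \cite{CGZ,DLR,GZ}. Berman \cite{Berman} shows that it can break down
for irregular reference measures. Bryc \cite{Bryc} considered a decoupled model with
density proportional to $\prod_{i,j=1}^n g(x_i,y_j)$. For a class of continuous $g$ he
obtained a large deviation principle in the scale $n^2$ with a bilinear, non-convex
rate function. In all these models every available pair interacts.

Interactions along the edges of a graph have mostly been studied in the scale $n$.
For finitely many spin values, Borgs, Chayes, Cohn \& Zhao \cite{BCCZ} proved that
convergence in the cut metric determines the free energies, ground state energies
and large deviations, even for sparse graphs; see also \cite{MBDM}. Bhattacharya, Deb
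\& Mukherjee \cite{BDM} treat general spins. Their Theorem 1.1 allows measurable
interactions and applies to dense graphs. Their Theorem 1.2 allows sparse graphs and
assumes a continuous interaction.

\subsection{}
We ask which regular bipartite graphs can replace the complete one in Bryc's model.
For continuous kernels the answer is the one that \cite{BCCZ,BDM} suggest: exactly the
quasirandom graphs, see Proposition \ref{P-cont}. We show that this answer can be
wrong for a kernel with only four points of discontinuity, and we find what takes its
place.

For random graphs the outcome is not monotone in the degree. Very sparse graphs and
nearly dense graphs reproduce the large deviations of the complete graph for all
kernels satisfying Assumptions \ref{A1}--\ref{A3} at once. Graphs of degree between
$c\log n$ and $n^{1-c}$ do not, see Theorem \ref{T1}. The failure comes from a
necessary condition that applies to every regular graph of degree at least $c\log n$:
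the graph has to be close to a mixture of small totally symmetric interactions. This
condition is also sufficient, see Theorem \ref{T2}, and it stops being necessary at
degree $o(\log n)$, see Corollary \ref{C1}.

\subsection{}
By a \emph{kernel} we mean a Borel function $g:\sR^2\to[0,\infty)$ with the following
properties.
\begin{Assumption}\label{A1} $g$ is bounded.\end{Assumption}
\begin{Assumption}\label{A2} $0<M_1:=\iint g(x,y)\,dx\,dy<\infty$.\end{Assumption}
\begin{Assumption}\label{A3} $g(x,y)\to0$ as $|x|+|y|\to\infty$.\end{Assumption}
All nonzero functions allowed in \cite{Bryc} are continuous kernels. Put $k=-\log g$
at the Lebesgue points of $g$, and $k=\infty$ on the remaining null set. Write
$\KK(\mu)=\int k\,d\mu$ and $I_0=\inf k=-\log\operatorname{ess\,sup}g$. On the space
$\calP(\sR^2)$ of probability measures with the weak topology define
\begin{equation}\label{I}
\II(\mu)=\sup_{U}\ \inf\{\KK(\nu_1\otimes\nu_2):\ \nu_1\otimes\nu_2\in U\}-I_0,
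\end{equation}
where $U$ runs over the open neighborhoods of $\mu$. If $g$ is continuous, then $\KK$
is lower semicontinuous and \eqref{I} is the rate function of \cite{Bryc}: it equals
$\KK-I_0$ on product measures and is infinite elsewhere.

A \emph{graph} $G_n$ of degree $d=d_n\ge1$ is given by permutations
$\sigma_1,\dots,\sigma_d$ of $[n]=\{1,\dots,n\}$. Its edges are the $nd$ pairs
$(i,\sigma_s(i))$, counted with multiplicity. By K\"onig's theorem, every regular
bipartite multigraph has this form. Let
$$
f(\xx,\yy)=\prod_{s=1}^d\prod_{i=1}^n g(x_i,y_{\sigma_s(i)}),\qquad
\Pr(d\xx,d\yy)=\frac1{Z_n}f(\xx,\yy)\,d\xx\,d\yy .
$$
The normalizing constant $Z_n$ is finite by Assumptions \ref{A1} and \ref{A2}, and
positive by Lemma \ref{L-embed} below. As in \cite{Bryc}, we study
$$\mmm=\frac1{n^2}\sum_{i,j=1}^n\delta_{(x_i,y_j)}.$$
Bryc's model is the case $G_n=K_{n,n}$.

\begin{Definition}
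A sequence $\{G_n\}$ is \emph{faithful} for a kernel $g$ if $\{\mmm\}$ satisfies the
large deviation principle in the scale $nd_n$ with the rate function \eqref{I}. It is
\emph{universal} if it is faithful for every kernel.
\end{Definition}

Our counterexamples are bounded perturbations of a Gaussian kernel:
\begin{equation}\label{pert}
g(x,y)=e^{-x^2-y^2-v(x,y)},\qquad v \text{ bounded, and $C^\infty$ on }
\sR^2\setminus[m]^2 .
\end{equation}

\begin{Theorem}\label{T1}
Let $d_n\le n$ and $d_n\to\infty$. For each $n$, let $G_n$ be given by $d_n$
independent uniform permutations.
\begin{itemize}
\item[(i)] For each fixed kernel $g$, almost surely $\{G_n\}$ is faithful for $g$.
\item[(ii)] If
\begin{equation}\label{window}
\min\left\{\frac{d_n}{\log n},\ 1-\frac{\log d_n}{\log n}\right\}\to0,
\end{equation}
then almost surely $\{G_n\}$ is universal.
\item[(iii)] If \eqref{window} fails, then for some $m$ there is almost surely a kernel
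of the form \eqref{pert}, depending on $\{G_n\}$, for which $\{\mmm\}$ satisfies no
large deviation principle in the scale $nd_n$, whatever the rate function.
\end{itemize}
\end{Theorem}

We now turn to deterministic graphs. Let $\lambda_n$ be the law on $[n]^2$ of a
uniformly chosen edge, and let
$$\Delta(G_n)=\max_{A,B\subset[n]}\left|\lambda_n(A\times B)-|A||B|/n^2\right|.$$
Quasirandomness means that $\Delta(G_n)\to0$. We write $\|\xi\|$ for the total mass of
the variation of a signed measure $\xi$.

\begin{Definition}
Let $m\le n$. Take two partitions of $[n]$, each into $m$ parts of size
$\lfloor n/m\rfloor$ or $\lceil n/m\rceil$. A \emph{transversal block} is a set
$I\times J$, where $I$ has one point in each part of the first partition and $J$ has
one point in each part of the second. Put
$$D_m(G_n)=\max\ \min_Q\|\lambda_n-Q\|.$$
The maximum is over pairs of such partitions, and $Q$ runs over the mixtures of uniform
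distributions on their transversal blocks.
\end{Definition}

If a proportion $\beta$ of the edges lies in no copy of $K_{m,m}$, then
\begin{equation}\label{Dlow}
D_m(G_n)\ge\beta/m^2 .
\end{equation}
To see this, let $w=-1$ on those edges, $w=0$ on the other edges, and $w=m^2$ on
non-edges. Then $\int w\,d\lambda_n=-\beta$, while $\int w\,dQ\ge0$ for every $Q$.

\begin{Theorem}\label{T2}
\begin{itemize}
\item[(i)] If $D_m(G_n)\to0$ for every $m$, then $\{G_n\}$ is universal.
\item[(ii)] Suppose that $d_n\to\infty$, and that for some $m$ and $c>0$ there are
infinitely many $n$ with both $d_n\ge c\log n$ and $D_m(G_n)\ge c$. Then there is a
kernel of the form \eqref{pert} for which $\{G_n\}$ is not faithful. If moreover
$\Delta(G_n)\to0$, the kernel can be chosen so that $\{\mmm\}$ satisfies no large
deviation principle in the scale $nd_n$.
\end{itemize}
\end{Theorem}

\begin{Corollary}\label{C1}
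If $\liminf d_n/\log n>0$, then $\{G_n\}$ is universal if and only if $D_m(G_n)\to0$ for
every $m$. For such a universal sequence and each $m$, all but $o(nd_n)$ edges lie in a
copy of $K_{m,m}$. In contrast, if $d_n\to\infty$ and $d_n=o(\log n)$, there is a
universal sequence of degree $d_n$ with no copy of $K_{3,3}$ for large $n$.
\end{Corollary}

\begin{proof}
The first two statements follow from Theorem \ref{T2} and \eqref{Dlow}. For the last,
take the random graphs of Theorem \ref{T1}. A uniform permutation contains $q\le n/2$
prescribed pairs with probability at most $(2/n)^q$. So for $n\ge2m^2$ the expected
number of copies of $K_{m,m}$, with parallel edges distinguished, is at most
\begin{equation}\label{copies}
n^{2m}(2d/n)^{m^2}.
\end{equation}
For $m=3$ and $d\le\log n$ this is summable. Apply the Borel--Cantelli lemma and
Theorem \ref{T1}(ii).
\end{proof}

\begin{Remark}
Choosing a point uniformly and independently in each part shows that
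$D_m(K_{n,n})\le2m/n$. Thus \eqref{I} is the rate function of the totally symmetric
model for every kernel, and a universal sequence is one that has the same large
deviations as $K_{n,n}$.
\end{Remark}

\section{Applications}
\subsection{}
For the kernels of \cite{Bryc}, the admissible dilutions are already determined by two
of the Gaussian examples of that paper.

\begin{Proposition}\label{P-cont}
The following are equivalent, and imply that $d_n\to\infty$.
\begin{itemize}
\item[(a)] $\Delta(G_n)\to0$.
\item[(b)] $\{G_n\}$ is faithful for every continuous kernel.
\item[(c)] $\{G_n\}$ is faithful for $e^{-x^2-y^2}$ and for $e^{-x^2-y^2+xy}$.
\end{itemize}
\end{Proposition}

\begin{proof}
Lemma \ref{L-cont} below shows that (a) implies (b), and (b) contains (c). Assume (c).
For the first kernel, $\mmm\to\delta_{(0,0)}$ in probability. The coordinates are
i.i.d.\ normal with variance $1/(2d_n)$, so $d_n\to\infty$.

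Suppose (a) fails. After passing to a subsequence and complementing $B$ if necessary,
there are sets $A,B\subset[n]$ with $|A|/n\to a$, $|B|/n\to b$ and
$\lambda_n(A\times B)\to c>ab$. Use the second kernel, for which $I_0=0$ and
$Z_n\le M_1^n$. The box $|x_i-1_A(i)|\le1/d$, $|y_j-1_B(j)|\le1/d$ has volume
$e^{-o(nd)}$. On this box $f\ge e^{-nd(a+b-c+o(1))}$, and $\mmm$ converges uniformly to
the product $\mu$ of the Bernoulli laws with means $a$ and $b$. Since
$\II(\mu)=a+b-ab>a+b-c$, the upper bound fails on a small closed neighborhood of $\mu$.
\end{proof}

\begin{Remark}
The random graphs of Theorem \ref{T1} satisfy (a) by Lemma \ref{L-random}. Hence the
kernel in Theorem \ref{T1}(iii) must be discontinuous, and by part (i) it must depend on
the graphs. If $c\log n\le d_n=o(n^{1/3})$, four discontinuities are enough. Indeed, by
\eqref{copies} the expected proportion of edges that lie in a copy of $K_{2,2}$ is
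$O(d_n^3/n)$. By Fatou's lemma and \eqref{Dlow}, almost surely
$\limsup D_2(G_n)\ge1/4$, so Theorem \ref{T2}(ii) applies with $m=2$.
\end{Remark}

\subsection{}
Universal sequences do exist in the range of degrees where random graphs fail.

\begin{Proposition}\label{P-square}
Let $H_n$ be given by permutations $\tau_1,\dots,\tau_{q_n}$, and suppose that
$\Delta(H_n)\to0$. Then the graphs $G_n$ given by the $q_n^2$ permutations
$\tau_b\tau_a^{-1}$ form a universal sequence. In particular, whenever $q_n\to\infty$ and
$q_n\le n$, there is a universal sequence of degree $q_n^2$.
\end{Proposition}

\begin{proof}
We have $\lambda_n=\frac1n\sum_l u_l\otimes u_l$, where
$u_l=\frac1{q_n}\sum_a\delta_{\tau_a(l)}$. For $A\subset[n]$, splitting the sum according
to sign gives $\frac1n\sum_l|u_l(A)-|A|/n|\le2\Delta(H_n)$. If $A_1,\dots,A_m$ is the
first partition, put $u_l'=\frac1m\sum_r u_l(\cdot\,|A_r)$, with any law on $A_r$ in place
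of an undefined term. Then
$$\frac1n\sum_l\|u_l-u_l'\|=\frac1n\sum_{l,r}\left|u_l(A_r)-\frac1m\right|
\le2m\Delta(H_n)+\frac mn.$$
Define $u_l''$ in the same way from the second partition. Each $u_l'\otimes u_l''$ is a
mixture of uniform distributions on transversal blocks. Therefore
$D_m(G_n)\le4m\Delta(H_n)+2m/n$, and Theorem \ref{T2}(i) applies. For the last statement
take $H_n$ random and use Lemma \ref{L-random}.
\end{proof}

\section{Auxiliary results and proofs of Theorems \ref{T1} and \ref{T2}}
The large deviation lower bound holds on all graphs of diverging degree. For the upper
bound, we start from configurations of low energy on $G_n$ and extract configurations on
$K_{m,m}$ with nearly the same empirical measure and no more energy in the limit. The
counterexample covers the case where this cannot be done. It writes $G_n$ into the kernel,
at a cost $O(n\log n)$ in the logarithm of the volume.

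Except in Section \ref{S-counter}, we multiply $g$ by a constant and change it on a null
set so that $I_0=0$ and $g=e^{-k}\le1$. We relabel the $y_j$ so that $\sigma_1$ is the
identity. For random graphs, $\sigma_2,\dots,\sigma_d$ remain independent and uniform. Let
$\gamma=M_1^{-1}g\,dx\,dy$, and let $\gamma^n$ be the law under which the pairs
$z_i=(x_i,y_i)$ are i.i.d.\ with law $\gamma$. Then
\begin{equation}\label{dom}
f\,d\xx\,d\yy\le M_1^n\,d\gamma^n .
\end{equation}
Write $Z_n(U)=\int_{\{\mmm\in U\}}f\,d\xx\,d\yy$. For $\ba,\bb\in\sR^m$ write
$\mab=m^{-2}\sum_{r,s}\delta_{(a_r,b_s)}$.

The cut norm of a signed measure $\xi$ on $\sR^2$ is
$\|\xi\|_\square=\sup_{A,B}|\xi(A\times B)|$. It equals the supremum of
$|\int\phi(x)\psi(y)\,d\xi|$ over Borel $\phi,\psi:\sR\to[0,1]$. Let
$(\phi_l,\psi_l)_{l\ge1}$ list all pairs of functions of the form
$x\mapsto\min\{1,(x-a)^+/(b-a)\}$ with rational $a<b$. We metrize $\calP(\sR^2)$ by
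$$\dist(\mu,\mu')=\sum_l2^{-l}\left|\int\phi_l(x)\psi_l(y)\,d(\mu-\mu')\right|
\le\|\mu-\mu'\|_\square .$$
For $\pi\in\calP(\sR^2)$, let $\pi^\times$ be the product of the two marginals of $\pi$.
Let $\ppp$ be the image of $\lambda_n$ under $(i,j)\mapsto(x_i,y_j)$. Then
\begin{equation}\label{edge}
f=e^{-nd\,\KK(\ppp)},\qquad \ppp^\times=\mmm,\qquad\|\ppp-\mmm\|_\square\le\Delta(G_n).
\end{equation}
By Assumption \ref{A3}, the set $\{\KK\le t\}$ is tight, and so is its image under
$\pi\mapsto\pi^\times$. Since $\II$ is lower semicontinuous, $\calK_t:=\{\II\le t\}$ is
compact. It is nonempty for $t>0$.

\subsection{Lower bound}
The first lemma is a version of the dependent random choice estimate of Fox \& Sudakov
\cite{FS}. We use the Lov\'asz local lemma \cite[Lemma 5.1.1]{AS} in the following form.
If each of $n$ events is mutually independent of all but at most $D\ge1$ others and has
probability at most $1/(e(D+1))$, then with probability at least $2^{-n}$ none of them
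occurs.

\begin{Lemma}\label{L-embed}
Let $(X,\alpha)$ and $(Y,\beta)$ be probability spaces, and let $S\subset X\times Y$ have
measure $p>0$. If $\xi_1,\dots,\xi_n\sim\alpha$ and $\zeta_1,\dots,\zeta_n\sim\beta$ are
independent, then
$$P\big((\xi_i,\zeta_j)\in S\text{ for every edge }(i,j)\big)\ge(p^{2d}/64)^n .$$
\end{Lemma}

\begin{proof}
Regard $S$ as an adjacency relation. Call a tuple of points of $X$ poor if its common
neighborhood has $\beta$-measure less than $p^d/16$. Any extension of a poor tuple is poor.
Let $V\subset X$ be the common neighborhood of $d$ independent points with law $\beta$, and
let $b(V)$ be the $\alpha^d$-measure of the poor tuples in $V^d$. Jensen's inequality gives
$E\alpha(V)^d\ge p^{d^2}$, and Fubini's theorem gives $Eb(V)\le16^{-d}p^{d^2}$. So we can
fix $V$ with
$$\alpha(V)^d-\tfrac12\,16^d\,b(V)\ge\tfrac12p^{d^2}.$$
Then $\alpha(V)\ge p^d/2$ and $b(V)/\alpha(V)^d\le2\cdot16^{-d}\le1/(e(d^2+1))$.

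Condition on all $\xi_i$ lying in $V$. For each $j$, consider the event that the $\xi_i$ at
the distinct neighbors of $j$ form a poor tuple. The local lemma applies with $D=d^2$, so
with probability at least $2^{-n}$ none of these events occurs. In that case each $\zeta_j$
independently meets its constraints with probability at least $p^d/16$. Multiplying the
three probabilities gives the bound.
\end{proof}

\begin{Lemma}\label{L-lower}
If $d_n\to\infty$, then $\liminf\frac1{nd}\log Z_n(U)\ge-\inf_U\II$ for every open $U$, and
$\frac1{nd}\log Z_n\to0$.
\end{Lemma}

\begin{proof}
By \eqref{I} it is enough to obtain the bound $-\KK(\mu)$ for each product measure
$\mu\in U$ with $\KK(\mu)<\infty$. Fix $\eps>0$. If $\ba,\bb$ are independent i.i.d.\
samples of size $m$ from the two marginals of $\mu$, then $E\KK(\mab)=\KK(\mu)$, and
$P(\mab\in U)\to1$ as $m\to\infty$. Since $k\ge0$, we can fix $m,\ba,\bb$ with $\mab\in U$
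and $\KK(\mab)\le\KK(\mu)+\eps$.

Define $r(i),s(j)\in[m]$ by $r(i)\equiv i+r_0$ and $s(j)\equiv j+s_0$ modulo $m$. By
averaging over $(r_0,s_0)$ we can choose the shifts so that
$$\sum_{i,j}\lambda_n(i,j)\,k(a_{r(i)},b_{s(j)})\le\KK(\mab).$$
Apply Lemma \ref{L-embed} to the cubes $X=\ba+[-\delta,\delta]^m$ and
$Y=\bb+[-\delta,\delta]^m$ with their uniform laws, and to
$$S=\{(\ba',\bb'):\ k(a'_r,b'_s)\le k(a_r,b_s)+\eps\text{ for all }r,s\}.$$
Each $k(a_r,b_s)$ is finite, so $(a_r,b_s)$ is a Lebesgue point at which $g>0$. Hence the
measure $p$ of $S$ tends to $1$ as $\delta\to0$.

Let $x_i$ be coordinate $r(i)$ of $\xi_i$, and let $y_j$ be coordinate $s(j)$ of $\zeta_j$.
Then $(\xx,\yy)$ is uniform on a box of volume $(2\delta)^{2n}$. For small $\delta$ and large
$n$ we have $\mmm\in U$ on the whole box. Thus
$$Z_n(U)\ge(2\delta)^{2n}(p^{2d}/64)^n\,e^{-nd(\KK(\mu)+2\eps)}.$$
Let $n\to\infty$, then $\delta\to0$, then $\eps\to0$. The second statement follows from the
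case $U=\calP(\sR^2)$ and \eqref{dom}.
\end{proof}

\subsection{Upper bound}
For $t,\eps>0$ put
$$B_n=B_n(t,\eps)=\{(\xx,\yy):\ \KK(\ppp)\le t,\ \dist(\mmm,\calK_t)\ge\eps\}.$$

\begin{Lemma}\label{L-reduce}
Suppose that $d_n\to\infty$ and that for all rational $t,\eps>0$
\begin{equation}\label{goal}
\frac1{nd}\log\gamma^n(B_n(t,\eps))\to-\infty .
\end{equation}
Then $\{G_n\}$ is faithful for $g$.
\end{Lemma}

\begin{proof}
Let $F$ be closed and let $t$ be rational with $0<t<\inf_F\II$. By compactness,
$\dist(F,\calK_t)\ge\eps$ for some rational $\eps>0$. H\"older's inequality, with one factor
for each permutation, gives $\int f^{1/d}\le M_1^n$. By \eqref{dom} and \eqref{edge},
$$Z_n(F)\le\int_{B_n}f+\int_{\{\KK(\ppp)>t\}}f
\le M_1^n\left(\gamma^n(B_n)+e^{-n(d-1)t}\right).$$
So $\limsup\frac1{nd}\log Z_n(F)\le-t$. Lemma \ref{L-lower} supplies the normalization and
the lower bound.
\end{proof}

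\begin{Lemma}\label{L-cont}
If $\Delta(G_n)\to0$, then $d_n\to\infty$ and $\{G_n\}$ is faithful for every continuous
kernel.
\end{Lemma}

\begin{proof}
A set of $\lfloor n/(2d)\rfloor$ vertices on one side has at least $n/2$ non-neighbors on the
other. So $\Delta(G_n)\ge\lfloor n/(2d)\rfloor/(2n)$, which forces $d_n\to\infty$. Suppose that
$B_n$ is nonempty infinitely often, and pick a point in each nonempty $B_n$. By tightness and
\eqref{edge}, along a subsequence $\ppp$ and $\mmm$ have a common limit $\mu\notin\calK_t$. This
limit is a product measure, and $\KK(\mu)\le t$ by lower semicontinuity. This is a
contradiction, so \eqref{goal} holds.
\end{proof}

For general kernels, the next notion takes the place of lower semicontinuity.

\begin{Definition}
A measure $\pi\in\calP(\sR^2)$ is \emph{$m$-symmetric} if there is a random pair
$(\ba,\bb)\in\sR^m\times\sR^m$ such that
$$\|\pi-E\mab\|\le m^{-4},\qquad E\dist(\mab,\pi^\times)\le3m^{-1/2}.$$
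\end{Definition}

\begin{Lemma}\label{L-sym}
For each kernel and all $t,\eps>0$ there is an $m$ such that every $m$-symmetric $\pi$ with
$\KK(\pi)\le t$ satisfies $\dist(\pi^\times,\calK_t)<\eps$.
\end{Lemma}

\begin{proof}
Otherwise there is a counterexample $\pi_m$ for each $m$, and along a subsequence
$\pi_m^\times\to\mu\notin\calK_t$. For the corresponding random pairs,
$$P\Big(\max_{r,s}k(a_r,b_s)>m^3\Big)\le m^2(tm^{-3}+m^{-4})\to0$$
and $P(\dist(\mab,\pi_m^\times)>m^{-1/4})\to0$. Also
$$E\int\min\{k,m^3\}\,d\mab\le t+1/m.$$
Since $k\ge0$, there are realizations outside both exceptional events with
$\KK(\mab)\le t+o(1)$. These are product measures that converge to $\mu$. Hence
$\II(\mu)\le t$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(i)]
By \eqref{Dlow}, for each $m$ the graph $G_n$ eventually contains $K_{m,m}$, so
$d_n\to\infty$. Given $g,t,\eps$, take $m$ from Lemma \ref{L-sym}. Let $n\ge2m^2$ be so large
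that $D_m(G_n)\le m^{-4}$, and fix any $(\xx,\yy)$. Order the indices by the values $x_i$ and
cut this list into $m$ consecutive parts of nearly equal size. Do the same for the $y_j$. The
definition of $D_m$ gives a random transversal block $I\times J$ such that $\ba=(x_i)_{i\in I}$
and $\bb=(y_j)_{j\in J}$ satisfy $\|\ppp-E\mab\|\le m^{-4}$.

Because the parts are consecutive, the empirical distribution functions of $\ba$ and $\xx$
differ by at most $1/m+m/n$. The same holds for $\bb$ and $\yy$. The functions $\phi_l,\psi_l$
are monotone, so $\dist(\mab,\mmm)\le2/m+2m/n\le3/m$. Thus $\ppp$ is $m$-symmetric. By Lemma
\ref{L-sym} the set $B_n$ is empty, and Lemma \ref{L-reduce} applies.
\end{proof}

\subsection{The counterexample}\label{S-counter}
Here we do not normalize $g$, so Lemma \ref{L-lower} gives $\frac1{nd}\log Z_n\to-I_0$.

\begin{proof}[Proof of Theorem \ref{T2}(ii)]
Let $\mathcal N$ be the infinite set of $n\ge\max\{m,2\}$ with $d_n\ge c\log n$ and
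$D_m(G_n)\ge c$. For $n\in\mathcal N$ fix maximizing partitions, and let $r_n(i),s_n(j)\in[m]$
be the indices of the parts that contain $i$ and $j$. By the minimax theorem there is
$w:[n]^2\to[-1,1]$ with $\int w\,d(Q-\lambda_n)\ge c$ for all $Q$. Subtracting the least
average of $w$ over a transversal block gives $w_n:[n]^2\to[-2,2]$ with
\begin{equation}\label{dual}
\int w_n\,d\lambda_n\le-c,\qquad\sum_{I\times J}w_n\ge0
\quad\text{for every transversal block }I\times J.
\end{equation}

Divide $(\frac1{n+1},\frac1n)$ into $n$ equal open intervals $O_{n,i}$. Choose smooth
$\chi_{n,i}:\sR\to[0,1]$ with compact support in $O_{n,i}$ and equal to $1$ on an interval of
length $n^{-4}$. Put $\Lambda=(3+8/c)/c$, and for $\calM\subset\mathcal N$ define
$$\frac{v_{\calM}(x,y)}{\Lambda}=2m^2+\sum_{n\in\calM}\sum_{i,j=1}^n(w_n(i,j)-2m^2)\,
\chi_{n,i}(x-r_n(i))\,\chi_{n,j}(y-s_n(j)).$$
The terms of the sum have disjoint supports, which accumulate only at $[m]^2$. So
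$-2\Lambda\le v_{\calM}\le2m^2\Lambda$, and $v_\calM$ gives a kernel of the form \eqref{pert}.
We write $Z_n^{\calM}(\cdot)$ for $Z_n(\cdot)$ with this kernel. Let $\mu_0$ be the uniform law
on $[m]^2$, and let $K_0=\int(x^2+y^2)\,d\mu_0$. The proof of the next claim is given after the
main argument.

\begin{Claim}\label{Cl-F}
There is a closed neighborhood $F$ of $\mu_0$ such that, for every $\calM$, we have
$\II+I_0\ge K_0-1$ on $F$.
\end{Claim}

It follows that if $\{G_n\}$ is faithful for the kernel of $\calM$, then
\begin{equation}\label{small}
Z_n^{\calM}(F)<e^{nd(2-K_0)}
\end{equation}
for all large $n$.

Now let $\calM$ be infinite. For $n\in\calM$ consider the configurations with
$\chi_{n,i}(x_i-r_n(i))=\chi_{n,j}(y_j-s_n(j))=1$ for all $i,j$. Their volume is at least
$n^{-8n}\ge e^{-8nd/c}$. Uniformly on this set we have $\mmm\to\mu_0$ and, by \eqref{dual},
$f\ge e^{-nd(K_0-c\Lambda+o(1))}$. Hence for every neighborhood $F'$ of $\mu_0$
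\begin{equation}\label{large}
\limsup_{n\to\infty}\frac1{nd}\log Z_n^{\calM}(F')\ge3-K_0 .
\end{equation}
This contradicts \eqref{small}, so $\{G_n\}$ is not faithful for this kernel.

Suppose in addition that $\Delta(G_n)\to0$. We construct increasing finite sets
$\calM_l\subset\mathcal N$ and integers $n_1<n_2<\cdots$ such that \eqref{small} holds for
$\calM_l$ at $n=n_1,\dots,n_l$. Start with $\calM_0=\emptyset$. As $N\to\infty$ in $\mathcal N$,
we have $v_{\calM_l\cup\{N\}}\to v_{\calM_l}$ pointwise and boundedly. By dominated convergence
there is a new element $N$ such that the $l$ strict inequalities persist for
$\calM_{l+1}=\calM_l\cup\{N\}$. The kernel of $\calM_{l+1}$ is continuous, so Lemma
\ref{L-cont} provides $n_{l+1}$.

For $\calM=\bigcup_l\calM_l$, dominated convergence gives the non-strict form of \eqref{small}
at every $n_l$. Therefore $\liminf\frac1{nd}\log Z_n^{\calM}(F)\le2-K_0$. Let $F'$ be a closed
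neighborhood of $\mu_0$ contained in the interior of $F$. A large deviation principle with any
rate function would give
$$\limsup\frac1{nd}\log\Pr(\mmm\in F')\le\liminf\frac1{nd}\log\Pr(\mmm\in F).$$
Since $\frac1{nd}\log Z_n$ has a finite limit, this contradicts \eqref{large}.
\end{proof}

\begin{proof}[Proof of Claim \ref{Cl-F}]
Let $T_r=(r-\frac12,r+\frac12)$. We first show that
\begin{equation}\label{block}
\sum_{r,s=1}^m v_{\calM}(a_r,b_s)\ge0\qquad\text{if }a_r\in T_r,\ b_s\in T_s\text{ for all }r,s.
\end{equation}
If some $(a_r,b_s)$ lies in the support of no term, it contributes $2m^2\Lambda$, and every other
pair contributes at least $-2\Lambda$. Otherwise all the pairs lie in supports of terms with one
and the same $n$. Then $a_r\in r+O_{n,i_r}$ with $r_n(i_r)=r$, and $b_s\in s+O_{n,j_s}$ with
$s_n(j_s)=s$. These indices form a transversal block, and
$v_{\calM}(a_r,b_s)\ge\Lambda w_n(i_r,j_s)$. So \eqref{block} follows from \eqref{dual}.

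Suppose that $\nu_1,\nu_2$ give mass more than $(1-\kappa)/m$ to each $T_r$, where $0<\kappa<1$.
Put $\nu_i'=\frac1m\sum_r\nu_i(\cdot\,|T_r)$. Then
$\nu_1\otimes\nu_2\ge(1-\kappa)^2\nu_1'\otimes\nu_2'$, and \eqref{block} gives
$\int v_{\calM}\,d(\nu_1'\otimes\nu_2')\ge0$. Hence
$\int v_{\calM}\,d(\nu_1\otimes\nu_2)\ge-4\kappa\Lambda$. Second moments are lower semicontinuous,
and $k\ge x^2+y^2+v_{\calM}$ everywhere. So, taking $\kappa$ small, we find an open neighborhood
of $\mu_0$, independent of $\calM$, in which every product measure has $\KK\ge K_0-1$. Take $F$
inside it.
\end{proof}

\subsection{Two criteria for $m$-symmetry}
Neither criterion involves the kernel. The first rests on the standard counting argument for the
cut norm, see \cite[Section 10.5]{Lovasz}. For a function $h$ we write $\|h\|_\square$ for the cut
norm of the measure $h\pi^\times$.

\begin{Lemma}\label{L-count}
For every $m$ there is an integer $r\ge1$ with the following property. If $L\ge2$, and there is a
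Borel function $0\le h\le L$ with
$$\|h-1\|_\square\le L^{-r},\qquad\|\pi-h\pi^\times\|\le1/r,$$
then $\pi$ is $m$-symmetric.
\end{Lemma}

\begin{proof}
Write $\pi^\times=\alpha\otimes\beta$. Here $o(1)$ refers to $r\to\infty$ with $m$ fixed, uniformly
in $L,h,\pi$. Take a simple bipartite graph with $q\le2m^2$ edges. Attach independent variables
with laws $\alpha$ and $\beta$ to the vertices on its two sides. Let $\Psi$ be a product of
$[0,1]$-valued functions of single variables. Then
\begin{equation}\label{count}
\Big|E\Big(\Psi\prod_{\text{edges}}h\Big)-E\Psi\Big|\le qL^{q-1}\|h-1\|_\square\le2m^2L^{2m^2-r}.
\end{equation}
To prove this, replace the factors $h$ by $1$ one at a time. At each step, fix all variables except
the two on the current edge. The other factors then form a product of a function of the first
variable and a function of the second, so the cut norm applies.

Let $(\ba,\bb)$ have density $Z^{-1}\prod_{i,j=1}^m h(a_i,b_j)$ with respect to
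$\alpha^m\otimes\beta^m$. By \eqref{count}, $Z=1+o(1)$. Each pair $(a_i,b_j)$ has law
$Z^{-1}hw\,\pi^\times$, where $w$ is the integral of the other $m^2-1$ factors over the other
variables. Apply \eqref{count} to $K_{m,m}$ minus an edge, and to two copies of that graph glued at
the endpoints of the missing edge. This shows that both $\int w\,d\pi^\times$ and
$\int w^2\,d\pi^\times$ are within $2m^2L^{2m^2-r}$ of $1$. Hence
$$\int h|w-1|\,d\pi^\times\le L\big(6m^2L^{2m^2-r}\big)^{1/2}=o(1),$$
and so $\|\pi-E\mab\|=o(1)$.

For $\phi:\sR\to[0,1]$, expanding the square and using \eqref{count} gives
$$E\Big(\frac1m\sum_i\phi(a_i)-\int\phi\,d\alpha\Big)^2\le\frac1m+o(1),$$
uniformly in $\phi$. The same holds for $\bb$. Therefore
$E\dist(\mab,\pi^\times)\le2m^{-1/2}+o(1)$, and any large $r$ will do.
\end{proof}

In the second criterion it is essential that $\eta$ does not depend on $L$.

\begin{Lemma}\label{L-reg}
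For every $m$ there is $\eta\in(0,1)$ such that for every $L\ge1$ there is $\delta>0$ with the
following property. If $\|\pi-\pi^\times\|_\square\le\delta$ and
\begin{equation}\label{ui}
\pi(S)\le L\pi^\times(S)+\eta\quad\text{for all Borel }S\subset\sR^2,
\end{equation}
then $\pi$ is $m$-symmetric.
\end{Lemma}

\begin{proof}
Take $r$ from Lemma \ref{L-count}, and put $\eta=1/(3r)$ and $\kappa=\frac12(L+1)^{-r}$. All
integrals below are with respect to $\pi^\times$. Let $h_0$ be the minimum of $L$ and the density of
the absolutely continuous part of $\pi$. Apply \eqref{ui} to the union of the set where this density
exceeds $L$ and a null set that carries the singular part. This gives
$$\|\pi-h_0\pi^\times\|=1-\int h_0\le\eta.$$

We use the weak regularity lemma of Frieze \& Kannan \cite{FK}, see also
\cite[Section 9.2]{Lovasz}. It provides Borel partitions of the two axes into at most
$q=q(L,\kappa)$ sets each, such that the conditional expectation $w$ of $h_0$ on the product cells
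satisfies $\|h_0-w\|_\square\le\kappa$. On each cell $C$ we have
$\int_C(w-1)\le\pi(C)-\pi^\times(C)\le\delta$. Therefore
$$\int(w-1)^+\le q^2\delta,\qquad\int(1-w)^+=1-\int h_0+\int(w-1)^+\le\eta+q^2\delta.$$
Put $h=h_0+(1-w)^+$. Then $0\le h\le L+1$ and $h-1=(h_0-w)+(w-1)^+$. With
$\delta=q^{-2}\min\{\kappa,\eta\}$ we obtain $\|h-1\|_\square\le(L+1)^{-r}$ and
$\|\pi-h\pi^\times\|\le1/r$. Lemma \ref{L-count} applies with $L+1$ in place of $L$.
\end{proof}

\subsection{Random graphs}
From now on the graphs are those of Theorem \ref{T1}, and $\mathbf P$, $\mathbf E$ refer to their
law. For a uniform permutation $\sigma$ and numbers $c_{ij}\ge0$, the inequality of arithmetic and
geometric means gives
$$\mathbf E\prod_i c_{i\sigma(i)}\le\frac1{n!}\prod_i\sum_jc_{ij}
\le e^n\Big(\frac1{n^2}\sum_{i,j}c_{ij}\Big)^n.$$
Let $T\subset[n]^2$ and $0<\tau\le d$. Apply this with $c_{ij}=e^{\tau1_T(i,j)}$ to
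$\sigma_2,\dots,\sigma_d$, and bound the contribution of $\sigma_1$ by $e^{\tau n}$. We get
\begin{equation}\label{mgf}
\mathbf E\,e^{\tau nd\,\lambda_n(T)}\le\exp\big(nd\,(2+e^\tau|T|/n^2)\big).
\end{equation}

\begin{Lemma}\label{L-random}
Almost surely the following statements hold.
\begin{itemize}
\item[(a)] For all large $n$, $\Delta(G_n)\le2/\sqrt d$.
\item[(b)] For all large $n$, every edge has multiplicity at most $\log n$, and at most $4$ if
$d\le\log n$.
\item[(c)] Let $\ell,\tau$ be positive integers, and put $N=2^{\ell d}$. For all large $n$ with
$N^2\le n$, and for every set
$$T=\{(i,j):(\phi(i),\psi(j))\in C\},\quad\phi,\psi:[n]\to\{0,\dots,N\},\quad C\subset\{0,\dots,N\}^2,$$
we have $\tau\lambda_n(T)\le2\ell+4+e^\tau|T|/n^2$.
\end{itemize}
\end{Lemma}

\begin{proof}
In each case we show that the failure probabilities are summable.

(a) For $s\ge2$ the variables $X_s=|\sigma_s(A)\cap B|-|A||B|/n$ are independent, centered and
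hypergeometric. By Hoeffding \cite[Section 6]{Hoeffding}, $\mathbf Ee^{uX_s}\le e^{u^2n/8}$. Hence
$\mathbf P(|\sum_{s\ge2}X_s|>n\sqrt d)\le2e^{-2n}$. There are $4^n$ pairs $(A,B)$, and $\sigma_1$
contributes at most $1/d$ to $\Delta(G_n)$.

(b) The probability that some multiplicity exceeds $r$ is at most $n^2(d/n)^r/r!$. Take
$r=\lfloor\log n\rfloor$ and $r=4$.

(c) For large $n$ there are at most $(N+1)^{2n}2^{(N+1)^2}\le e^{(2\ell+1)nd}$ such sets $T$. By
\eqref{mgf}, each violates the bound with probability at most $e^{-(2\ell+2)nd}$.
\end{proof}

\subsection{Degree below $\log n$}
We need a form of the pinning lemma of Montanari \cite{Montanari} and Raghavendra \& Tan \cite{RT}.
Below, $H(\cdot|\cdot)$ denotes relative entropy. For a law $\rho'$ of $(z_1,\dots,z_n)$, we write
$\rho'_i$ and $\rho'_{ij}$ for its one- and two-dimensional marginals, and
$J_{ij}=H(\rho'_{ij}|\rho'_i\otimes\rho'_j)$.

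\begin{Lemma}\label{L-pin}
Let $\rho$ be a law concentrated on a Borel set $B\subset(\sR^2)^n$. Suppose that
$H(\rho|\gamma^n)\le H$, where $0<H<\infty$, and let $0<\theta\le1/2$. Then there are a set
$W\subset[n]$ and a law $\rho'$ concentrated on $B$ such that
$$|W|\le4\theta n,\qquad\sum_{i\notin W}H(\rho'_i|\gamma)\le4H,\qquad\sum_{i\ne j}J_{ij}\le8H/\theta.$$
\end{Lemma}

\begin{proof}
Let $h(W)\in[0,H]$ be the relative entropy of the law of $z_W=(z_i)_{i\in W}$ with respect to
$\gamma^W$. Let $\rho'$ be the conditional law of $z$ given $z_W$. It is almost surely concentrated
on $B$, and $J_{ij}=0$ if $i\in W$ or $j\in W$. For distinct $i,j\notin W$, the chain rule gives
\begin{align*}
h(W\cup\{i\})-h(W)&=E\,H(\rho'_i|\gamma),\\
h(W\cup\{i,j\})-h(W\cup\{i\})-h(W\cup\{j\})+h(W)&=E\,J_{ij}.
\end{align*}
Now put each index in $W$ independently with probability $u$, and let $\Phi(u)=Eh(W)$.
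Differentiating this polynomial gives
$$(1-u)\Phi'(u)=E\sum_{i\notin W}H(\rho'_i|\gamma),\qquad(1-u)^2\Phi''(u)=E\sum_{i\ne j}J_{ij}.$$
So $\Phi:[0,1]\to[0,H]$ is nondecreasing and convex, and hence $(1-u)\Phi'(u)\le H$. In particular
$\int_0^\theta\Phi''\le\Phi'(\theta)\le2H$, so $\Phi''(u)\le2H/\theta$ for some $u\le\theta$. For
this $u$, Markov's inequality shows that each of the three bounds fails with probability at most
$1/4$.
\end{proof}

\begin{Lemma}\label{L-sparse}
Let $\{G_n\}$ be a fixed sequence with $d_n\to\infty$ that satisfies (a), (b) and (c) of Lemma
\ref{L-random}. Along any subsequence on which $d_n=o(\log n)$, the limit \eqref{goal} holds for
every kernel and all $t,\eps>0$.
\end{Lemma}

\begin{proof}
Suppose not. Along a further subsequence, $\gamma^n(B_n)\ge e^{-Rnd}$ for some $R\ge1$. Take $m$
from Lemma \ref{L-sym} for the pair $(t,\eps/2)$, take $\eta$ from Lemma \ref{L-reg}, and put
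$\theta=\eta/40$. Apply Lemma \ref{L-pin} to $\rho=\gamma^n(\cdot\,|B_n)$ with $H=Rnd$. Let $E'$
denote expectation under $\rho'$, and let $p_i,q_j$ be the laws of $x_i,y_j$ under $\rho'$. Define
$$\pi=E'\ppp,\qquad\tilde\pi=\sum_{i,j\notin W}\lambda_n(i,j)\,p_i\otimes q_j .$$
Then $\KK(\pi)\le t$ and $\pi^\times=n^{-2}\sum_{i,j}p_i\otimes q_j$. We use three claims, which are
proved below. Their constants do not depend on $n$.

\begin{Claim}\label{Cl-conc}
$E'\dist(\mmm,\pi^\times)\to0$ and $\|\pi-\pi^\times\|_\square\to0$.
\end{Claim}
\begin{Claim}\label{Cl-dec}
There is $L_1\ge1$ such that $\pi(S)\le L_1\tilde\pi(S)+\eta/2$ for all large $n$ and all Borel $S$.
\end{Claim}
\begin{Claim}\label{Cl-comp}
For every $\eta'>0$ there is $L_2\ge1$ such that $\tilde\pi(S)\le L_2\pi^\times(S)+\eta'$ for all
large $n$ and all Borel $S$.
\end{Claim}

With $\eta'=\eta/(2L_1)$, Claims \ref{Cl-dec} and \ref{Cl-comp} give \eqref{ui} with $L=L_1L_2$. By
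Claim \ref{Cl-conc} and Lemma \ref{L-reg}, $\pi$ is $m$-symmetric for large $n$. Hence
$\dist(\pi^\times,\calK_t)<\eps/2$. Since $\rho'$ is concentrated on $B_n$, we get
$\dist(\mmm,\pi^\times)>\eps/2$ almost surely under $\rho'$. This contradicts Claim \ref{Cl-conc}.
\end{proof}

\begin{proof}[Proof of Claim \ref{Cl-conc}]
Let $\phi,\psi:\sR\to[0,1]$ be Borel. For $i\neq j$, Pinsker's inequality bounds the covariance of
$\phi(x_i)$ and $\phi(x_j)$ by $(J_{ij}/2)^{1/2}$. By the Cauchy--Schwarz inequality, the variance of
$\frac1n\sum_i\phi(x_i)$ is at most
$$\kappa_n^2:=\frac1n+\Big(\frac{4Rd}{\theta n}\Big)^{1/2}\to0.$$
The same bound holds for $\frac1n\sum_j\psi(y_j)$. So
$E'|\int\phi(x)\psi(y)\,d(\mmm-\pi^\times)|\le2\kappa_n$, which proves the first statement. Together
with \eqref{edge}, it also gives $\|\pi-\pi^\times\|_\square\le\Delta(G_n)+2\kappa_n\to0$.
\end{proof}

\begin{proof}[Proof of Claim \ref{Cl-dec}]
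By (b), $\lambda_n(i,j)\le4/(nd)$. The pairs with $i=j$, $i\in W$ or $j\in W$ have total
$\lambda_n$-mass at most $4/d+8\theta$. For any other pair and any $\tau>0$, the variational formula
for relative entropy gives
$$\tau\,\rho'\big((x_i,y_j)\in S\big)\le J_{ij}+\log\big(1+e^\tau(p_i\otimes q_j)(S)\big)
\le J_{ij}+e^\tau(p_i\otimes q_j)(S).$$
Summing with the weights $\lambda_n(i,j)$, we obtain
$$\pi(S)\le\frac4d+8\theta+\frac{32R}{\theta\tau}+\frac{e^\tau}{\tau}\,\tilde\pi(S).$$
Take $\tau=160R/(\theta\eta)$ and $L_1=e^\tau$. The first three terms add up to $4/d+2\eta/5$.
\end{proof}

\begin{proof}[Proof of Claim \ref{Cl-comp}]
We simulate all the laws $p_i$ by rejection sampling from one short list of points. This device is
familiar from message compression, see \cite{HJMR}.

Fix positive integers $\ell,\tau$ and put $N=2^{\ell d}$. Since $d=o(\log n)$, we have $N^2\le n$ for
large $n$. Let $\gamma_1$ be the first marginal of $\gamma$, and for $i\notin W$ let
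$u_i=dp_i/d\gamma_1$. We have $\int\log^+u_i\,dp_i\le H(p_i|\gamma_1)+1\le H(\rho'_i|\gamma)+1$.
Therefore
\begin{equation}\label{trunc}
\frac1n\sum_{i\notin W}p_i(u_i>N)\le\frac{4Rd+1}{\ell d\log2}\le\frac{8R}{\ell}.
\end{equation}
Let $\bar p_i$ be the restriction of $p_i$ to $\{u_i\le N\}$.

Take independent $\xi_1,\dots,\xi_N$ with law $\gamma_1$ and, independently, $\omega_1,\dots,\omega_N$
i.i.d.\ uniform on $[0,N]$. For $i\notin W$, let $\phi(i)$ be the least $a$ with
$\omega_a\le u_i(\xi_a)\le N$. Put $\phi(i)=0$ if there is no such $a$ or if $i\in W$. For $i\notin W$
and Borel $A$,
$$P\big(\phi(i)\ne0,\ \xi_{\phi(i)}\in A\big)
=\frac{\bar p_i(A)}N\sum_{a=0}^{N-1}\Big(1-\frac{\bar p_i(\sR)}N\Big)^a,$$
and this lies between $\bar p_i(A)/e$ and $\bar p_i(A)$. Repeat the construction independently for the
laws $q_j$, using the second marginal of $\gamma$. This gives points $\zeta_1,\dots,\zeta_N$ and a map
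$\psi$. Put
$$T=\{(i,j):\ \phi(i)\ne0,\ \psi(j)\ne0,\ (\xi_{\phi(i)},\zeta_{\psi(j)})\in S\}.$$
Both marginals of $\lambda_n$ are uniform. So independence, \eqref{trunc} and its analogue for the $q_j$
give
$$E\lambda_n(T)\ge e^{-2}\big(\tilde\pi(S)-16R/\ell\big),\qquad E|T|/n^2\le\pi^\times(S).$$
Every realization of $T$ is covered by (c). Taking expectations in (c), we obtain
$$\tilde\pi(S)\le\frac{16R}\ell+\frac{e^2(2\ell+4)}\tau+\frac{e^{\tau+2}}\tau\,\pi^\times(S).$$
Choose $\ell$, and then $\tau$, so that the first two terms add up to at most $\eta'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
(i) Fix $g$, rational $t,\eps>0$ and an integer $R\ge1$. Take $m$ from Lemma \ref{L-sym} and $\eta$ from
Lemma \ref{L-reg}. Put $\tau=(R+2)/\eta$ and $L=e^\tau$, and take the corresponding $\delta$ from Lemma
\ref{L-reg}. Let $n$ be so large that $d\ge\tau$. For fixed $(\xx,\yy)$, consider the following event,
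which concerns only the graph:
$$\mathcal E=\{\Delta(G_n)\le\delta,\ (\xx,\yy)\in B_n\}.$$
We show that $\mathbf P(\mathcal E)<e^{-Rnd}$. Suppose not, and put $\pi=\mathbf E(\ppp\,|\mathcal E)$.
Then $\pi^\times=\mmm$, $\KK(\pi)\le t$ and $\|\pi-\pi^\times\|_\square\le\delta$. For Borel $S$, apply
Jensen's inequality and \eqref{mgf} to $T=\{(i,j):(x_i,y_j)\in S\}$:
$$\tau\pi(S)\le\frac1{nd}\log\mathbf E\big(e^{\tau nd\,\lambda_n(T)}\,\big|\,\mathcal E\big)
\le R+2+e^\tau\pi^\times(S).$$
So \eqref{ui} holds. Lemmas \ref{L-reg} and \ref{L-sym} give $\dist(\mmm,\calK_t)<\eps$. Then $\mathcal E$
is empty, a contradiction.

Integrating over $(\xx,\yy)$, we get
$$\mathbf E\big(1_{\{\Delta(G_n)\le\delta\}}\,\gamma^n(B_n)\big)\le e^{-Rnd}.$$
By Markov's inequality, the Borel--Cantelli lemma and Lemma \ref{L-random}(a), almost surely
$\gamma^n(B_n)\le e^{-(R-1)nd}$ for all large $n$. There are countably many triples $(t,\eps,R)$, so Lemma
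\ref{L-reduce} applies.

(ii) Fix a realization of $\{G_n\}$ that satisfies Lemma \ref{L-random}, and then any kernel and any
$t,\eps>0$. By \eqref{window}, every subsequence has a further subsequence on which either
$d_n=o(\log n)$ or $d_n=n^{1-o(1)}$. In the first case \eqref{goal} follows from Lemma \ref{L-sparse}.

In the second case, take $m$ from Lemma \ref{L-sym} and $r$ from Lemma \ref{L-count}. Put
$L=n(\log n)/d=n^{o(1)}$. By Lemma \ref{L-random}(b), for every configuration $\ppp=h\mmm$ with
$0\le h\le L$. By Lemma \ref{L-random}(a), $\|h-1\|_\square\le2/\sqrt d\le L^{-r}$ for large $n$. So $\ppp$
is $m$-symmetric, and $B_n$ is empty. Hence \eqref{goal} holds along the whole sequence, and Lemma
\ref{L-reduce} shows that $\{G_n\}$ is universal.

(iii) If \eqref{window} fails, there is $c\in(0,1)$ such that $c\log n\le d_n\le n^{1-c}$ for infinitely
many $n$. Fix $m\ge4/c$. For these $n$ the bound \eqref{copies} is at most $2^{m^2}n^{-2m}$. So almost
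surely, for all large such $n$, the graph $G_n$ contains no $K_{m,m}$, and then $D_m(G_n)\ge m^{-2}$ by
\eqref{Dlow}. Since also $\Delta(G_n)\to0$ almost surely, Theorem \ref{T2}(ii) provides the kernel.
\end{proof}

\end{document}
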